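# Almost Sure Convergence of Gradient Flow to a Global Minimum is Decidable for Semialgebraic Cost Functions

Claude

*Autonomous unpublished manuscript*

**Abstract**

The paper "Local Minima and Attractors at Infinity for Gradient Descent Learning Algorithms" looks for testable conditions under which gradient descent learns. In this paper we give a complete test for gradient flow on cost functions which are semialgebraic, twice continuously differentiable, bounded below, and described with rational coefficients. An algorithm decides whether there is an attractor at infinity, and whether the flow reaches a global minimum from almost every initial estimate. If the cost depends semialgebraically on a target or on moments of the input distribution, the algorithm computes the values for which each property holds. No assumption is made about saddles or coercivity. We also show that the set of initial estimates which fail has integer Hausdorff dimension, and either has measure zero or contains a ball. The proof uses a non-oscillation theorem from a recent preprint, the model theory of Hardy fields, and a new theorem on smooth families of germs. The algorithm is not a practical one.

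**Key words:** gradient flow, attractor at infinity, degenerate saddle, decidability, Hardy field

**AMS Subject Classifications:** 68T05, 03C64, 34E05, 37C10

## 1 Introduction

In [5] Blackmore, Williamson and Mareels studied two conditions on the cost function of a learning problem: that every local minimum is global, and that no gradient trajectory is unbounded. They found some sufficient conditions, observed that no general test was apparent, and asked how the answers depend on the input distribution.

The usual way to prove that descent from a random point succeeds is still to check sufficient conditions. Saddles are required to have a direction of negative curvature [14], and boundedness of trajectories is assumed or proved separately [11]. Degenerate saddles can attract open sets, and sufficient conditions for this are given in [15]. Unbounded trajectories of semialgebraic costs have a limiting direction (see [6], which continues [13]), but this does not say whether any exist.

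The aim of this paper is to give a test which is both necessary and sufficient, for $C^2$ semialgebraic costs that are bounded below. Local minima of such a cost can be found by Tarski's decision method. That method does not apply directly to trajectories, which are in general transcendental. Indeed, for general polynomial vector fields even Lyapunov stability is not a semialgebraic condition on the coefficients [1]. We show that for these gradient flows the dimension of the set of failing initial estimates is a computable, semialgebraic function of the data.

Two bodies of earlier work are essential. Recent preprints [16, 17] prove that convergent gradient trajectories do not oscillate, and our main theorem relies on [17]. Aschenbrenner, van den Dries and van der Hoeven [2, 4] give a decision procedure for differential equations in non-oscillating germs. Together these settle fairly quickly whether *some* trajectory fails. They do not say how many fail, because the decision procedure cannot refer to initial values or to measure. The main new step, Theorem 3.5, supplies that link.

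Section 2 states the problem and the results we quote. Section 3 contains the main theorem and derives it from Theorem 3.5, which is proved in the appendix. Section 4 gives an example in which the shape of the cost does not determine success. Section 5 treats the input distribution, and section 6 lists what remains open.

## 2 Problem Formulation and Previous Results

The estimate parameter is $a\in\mathbb R^m$. A second vector $\theta$ holds the data of the problem, such as the true parameter and the training examples.

**Definition 2.1** *A* semialgebraic cost *is a function $J:\Theta\times\mathbb R^m\to\mathbb R$ such that $\Theta\subset\mathbb R^p$ and the graph of $J$ are Boolean combinations of polynomial inequalities with rational coefficients, and each $J_\theta=J(\theta,\cdot)$ is $C^2$ and bounded below.*

A *trajectory* is a solution, on some interval $[t_0,\infty)$, of

$$\dot a=-\nabla J_\theta(a).\tag{2.1}$$

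Since $\int\|\dot a\|^2dt\le J_\theta(a(t_0))-\inf J_\theta$, every solution continues for all later times, and $\|a(t)\|=O(\sqrt t)$. Define

$$E_\theta=\{a(0): a(t)\text{ is unbounded}\},$$

$$B_\theta=\{a(0): a(t)\text{ does not converge to a global minimum of }J_\theta\}.$$

In the terminology of [5], there is an *attractor at infinity* when $E_\theta\neq\emptyset$. If $a(0)$ is drawn from an everywhere positive density, learning succeeds almost surely exactly when $B_\theta$ has measure zero.

We write $\dim$ for Hausdorff dimension, with $\dim\emptyset=-1$. By the Sard–Federer theorem [7, 3.4.3], a $C^\infty$ map sends the set where its rank is at most $j$ to a set of dimension at most $j$.

We use non-oscillation in the following form, without reproving it. The analytic case is treated in [16], and definable potentials, which include semialgebraic ones, in [17].

**Theorem 2.2** *Let $G:\mathbb R^n\to\mathbb R$ be semialgebraic and $C^2$, and let $y(t)$ be a solution of $\dot y=-\nabla G(y)$ which converges as $t\to\infty$. For every semialgebraic set $S$, either $y(t)\in S$ for all large $t$, or $y(t)\notin S$ for all large $t$.*

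A *Hardy field* is a field of germs at $+\infty$ of real functions which is closed under differentiation. It is ordered by eventual sign, and $g\preccurlyeq h$ means $g=O(h)$. A set is *definable* if it is given by a first order formula in $+,\cdot,{}',<,\preccurlyeq$, possibly with parameters from the field. A germ is *differentially algebraic* if it satisfies a nontrivial polynomial differential equation over $\mathbb R$. Such germs in a Hardy field are analytic. Put $\ell_0=t$ and $\ell_{l+1}=\log\ell_l$.

We need four known facts.

***H1.*** Every Hardy field of differentially algebraic germs lies in another such field $K\supset\mathbb R$ which is $H$-closed [4, section 11]. In particular $K$ is real closed, and closed under integration and exponentiation. There is an algorithm which decides whether a sentence without parameters holds in $K$, and the answer is the same for all such $K$ [2, 16.6.3].

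***H2.*** As an ordered differential field over $\mathbb R(\ell_0,\ell_1,\dots)$, $K$ is isomorphic to the field of differentially algebraic transseries, and these series are grid-based. Indeed, the Newton–Liouville closure of $\mathbb R(\ell_0,\ell_1,\dots)$ embeds both in $K$ and in the grid-based transseries [2, section 14.5], [9]. It has no proper differentially algebraic $H$-field extension with the same constants [2, 16.0.3].

***H3.*** Every formula is equivalent in $K$ to one without quantifiers and with the same parameters, if division and two further predicates $\Lambda,\Omega$ are allowed [2, 16.0.1]. These predicates define downward closed sets which meet $\mathbb R$ in $(-\infty,0]$. The field $\mathbb Q(\ell_0,\ell_1,\dots)$ contains a cofinal subset of each set and a coinitial subset of each complement. Every positive unbounded germ in $K$ exceeds some $\ell_l$. The last two statements follow from H2 and [2, section 11.8].

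***H4.*** Let $S\subset K^n$ be definable without parameters, and suppose that its points are differentially algebraic over $\mathbb Q$ in every elementary extension. Then there are integers $e,r$ and maps $\pi_1,\dots,\pi_r:S\times K^d\to\mathbb R$, definable without parameters, such that

$$\exists q_1\,\forall c_1\cdots\exists q_r\,\forall c_r\quad \#\{y\in S:\pi_i(y,q_i)=c_i\text{ for all }i\}\le e.\tag{2.2}$$

Here $q_i\in K^d$ and $c_i\in\mathbb R$. This is the co-analyzability theorem of [3, section 6], which builds on [8]. We have written it with maps in place of relations. This is possible because definable subsets of $\mathbb R$ are semialgebraic [2, 16.0.2], so that a point can be chosen from each by a formula.

## 3 Results

**Theorem 3.1** *Let $J$ be a semialgebraic cost, and let $W_\theta$ denote either $E_\theta$ or $B_\theta$.*

1. *For every $\theta\in\Theta$, $\dim W_\theta$ is an integer, and the points of $W_\theta$ which are not interior points form a set of dimension at most $m-1$. In particular $W_\theta$ either has measure zero or contains a ball.*
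2. *There is an algorithm which, given $J$ and an integer $d$, computes a description of $\{\theta\in\Theta:\dim W_\theta=d\}$ as a Boolean combination of polynomial inequalities with rational coefficients.*

**Corollary 3.2** *For a semialgebraic cost, it is decidable whether each of the following holds at a given rational $\theta$, for some $\theta$, or for all $\theta$:*

1. *There is no attractor at infinity.*
2. *Almost every trajectory is bounded.*
3. *Almost every trajectory converges to a global minimum.*

**Proof:** These statements say that $\dim E_\theta=-1$, $\dim E_\theta<m$ and $\dim B_\theta<m$. Apply Theorem 3.1 and then Tarski's method. ∎

### 3.1 Trajectories as germs

First we place all trajectories, including the unbounded ones, in a single field.

**Lemma 3.3** *There is a Hardy field of differentially algebraic germs which contains the components of every trajectory of (2.1), for every $\theta$.*

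**Proof:** Finitely many trajectories together form one trajectory of the sum of their costs. So it is enough to construct a field for one trajectory $a$ of one cost $J$, and then take the directed union of these fields.

Put $U(a,\tau)=\tau-J(a)$ and $w(t)=(a(t),t)$. Then $\dot w=\nabla U(w)$ and $U(w(t))/\|w(t)\|\to1$. Let $\chi$ be a $C^2$ semialgebraic function equal to $0$ on $(-\infty,\frac14]$ and to $1$ on $[\frac12,\infty)$. Define

$$G(y)=\chi(\|w\|)\,\chi\!\left(\frac{U(w)}{\|w\|}\right)U(w)^{-N},\qquad w=\frac{y}{\|y\|^2},$$

with $G=0$ at the origin and wherever a cutoff vanishes. The derivatives of $U$ of order at most two are continuous and semialgebraic, so they grow polynomially. Hence those of $G$ are $O(\|y\|^{N-C})$, with $C$ independent of $N$. For a large integer $N$, therefore, $G$ is $C^2$.

Inversion is conformal, and both cutoffs equal $1$ near $w(t)$ for large $t$. So $y(t)=w(t)/\|w(t)\|^2$ is, after an increasing change of time, a solution of $\dot y=-\nabla G(y)$. It tends to the equilibrium $0$, which takes infinite time. By Theorem 2.2, $a(t)$ is eventually inside or eventually outside each semialgebraic set.

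It follows that the germs $g(a(t))$, with $g$ semialgebraic, form a field. The trajectory eventually stays in one cell on which $g$ is $C^1$, so by (2.1) the derivative of $g(a(t))$ is a germ of the same kind. The field has finite transcendence degree over $\mathbb R$, so its elements are differentially algebraic. ∎

Extend this field to $K$ as in H1. A semialgebraic relation holds between elements of $K$ exactly when it holds between their values for all large $t$. So the set $\mathcal T_\theta\subset K^m$ of solutions of (2.1) in $K$ is definable, and it consists of the germs of all the real trajectories.

### 3.2 Smooth families

**Definition 3.4** *A* family *is a $C^\infty$ map $Y:[t_0,\infty)\times V\to\mathbb R^n$, where $V$ is a bounded open box, possibly of dimension zero. Its* members *are the germs of the functions $Y(\cdot,v)$. Let $y\in K^n$, and let $\Sigma$ be a finite set of differential polynomials over $K$. The family* represents *$(y,\Sigma)$ if $y$ is a member and, for each $P\in\Sigma$, the function $P(Y)$ has everywhere the same sign ($-$, $0$ or $+$) as the germ $P(y)$.*

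**Theorem 3.5** *Let $K$ be as in H1 and let $k\subset K$ be countable. There is a countable collection of families such that every pair $(y,\Sigma)$, with $y\in K^n$ and the coefficients of $\Sigma$ in $k$, is represented by a family in the collection.*

The proof is in the appendix. In general the other members of the family need not lie in a Hardy field. For gradient trajectories they do, and this gives the following.

**Lemma 3.6** *Every definable set $D\subset\mathcal T_\theta\times\mathbb R^e$ is the set of members of countably many families. Throughout the domain of each family, its first $m$ components solve (2.1) and the others are independent of $t$.*

**Proof:** Let $k$ be the differential field generated by $\theta$, the parameters of $D$ and the $\ell_l$. Fix $y\in D$. We claim that the signs at $y$ of finitely many differential polynomials over $k$ force membership of $D$.

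Write $D$ without quantifiers, using H3. Finitely many signs determine which denominators vanish, and determine all equations and inequalities. If $g\preccurlyeq h$ holds at $y$, it is forced there by $g^2\le n^2h^2$ for some integer $n$. If it fails, its failure is forced by $g^2>\ell_l^2h^2$ for some $l$. The truth or falsity of $\Lambda(g)$ and $\Omega(g)$ is forced by comparing $g$ with an element of $k$. This proves the claim.

Let $\Sigma$ consist of these polynomials, together with polynomials whose signs express (2.1) and the constancy of the last $e$ components. Take a family from Theorem 3.5 which represents $(y,\Sigma)$. Each member is a trajectory followed by constants, so it lies in $K^{m+e}$. It has the same signs as $y$, so it lies in $D$. ∎

For such a set $D$, let $D(\tau)$ be the set of $(a_0,c)$ for which the trajectory with $a(\tau)=a_0$, paired with $c$, belongs to $D$. Put $\dim D=\sup_{\tau\in\mathbb N}\dim D(\tau)$. The flow maps are $C^1$ diffeomorphisms onto open sets, so they preserve dimension, and the rank of $v\mapsto Y(t,v)$ is independent of $t$. By the Sard–Federer theorem,

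$$\dim D=\text{the largest rank attained by any of the families.}\tag{3.1}$$

This holds for every countable collection of families with the properties in Lemma 3.6.

### 3.3 Computing the dimension

**Lemma 3.7** *Let $D\subset\mathcal T_\theta$ and $\pi:D\to\mathbb R$ be definable. For $j\ge0$ put $A_j=\{c:\dim\pi^{-1}(c)\ge j\}$. Then $\dim D\ge j+1$ if and only if $A_{j+1}$ is nonempty or $A_j$ contains an open interval.*

**Proof:** Apply Lemma 3.6 to the graph $\Gamma$ of $\pi$, obtaining families $(Y(t,v),c(v))$. Projection gives $\dim D\le\dim\Gamma$. Conversely, if a family has rank $i$ somewhere, restrict it to an $i$-dimensional disc which it embeds. The value $Y(t,v)$ determines the trajectory, and hence $c(v)$. So $Y(t,\cdot)$ is injective on the disc, and by the constant rank theorem it has rank $i$ somewhere. Thus $\dim D=\dim\Gamma$.

Suppose that $\dim\Gamma\ge j+1$, and take an embedded disc of dimension $j+1$. If $c$ is constant on it, then $A_{j+1}\ne\emptyset$. Otherwise $c$ has nonzero differential at some point, and the nearby level sets show that $A_j$ contains an interval.

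If $A_{j+1}\neq\emptyset$, clearly $\dim D\ge j+1$. If $A_j$ contains an interval, Sard's theorem gives $c_0\in A_j$ which is a regular value of all the functions $c(v)$. The fibre over $c_0$ is covered by the restrictions of the families to the hypersurfaces $c(v)=c_0$. By (3.1), one restriction has rank at least $j$ somewhere. Adding a direction transverse to the hypersurface gives rank at least $j+1$. ∎

**Proof of Theorem 3.1:** A trajectory is bounded when $\|a\|^2\preccurlyeq1$. It converges to a global minimum when $a-c$ is infinitesimal for some constant vector $c$ minimizing $J_\theta$. So in both cases there is a set $D_\theta\subset\mathcal T_\theta$, given by one formula in $(\theta,a)$, such that $D_\theta(\tau)=W_\theta$ for every $\tau$.

By (3.1), $\dim W_\theta$ is an integer. If the trajectory from $a_0$ is a member of a family at a point of rank $m$, then it enters the interior of $W_\theta$, and so $a_0$ is an interior point. The Sard–Federer theorem bounds the dimension of the remaining points by $m-1$. This proves part 1.

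For part 2, let $S=\{(\theta,a):\theta\in\Theta,\ a\in\mathcal T_\theta\}$. In any elementary extension, (2.1) makes $a'$ algebraic over $\mathbb Q(\theta,a)$, so H4 applies. The algorithm enumerates integers $e,r$ and formulas for $\pi_1,\dots,\pi_r$ until the procedure in H1 confirms that they define maps satisfying (2.2).

Call $(q_1,c_1,\dots,q_i,c_i)$ *admissible* if the rest of (2.2), beginning with $\exists q_{i+1}$, holds for these values. Put

$$D_i=\{a\in D_\theta:\pi_l(\theta,a,q_l)=c_l\text{ for }l\le i\}.$$

We construct formulas $\Delta_{i,j}$ which express $\dim D_i\ge j$ for admissible values. Let $\Delta_{i,0}$ say that $D_i\neq\emptyset$. For $j\ge1$ let $\Delta_{r,j}$ be false, since $D_r$ is finite. For $i<r$, let $\Delta_{i,j+1}$ say that there is a $q_{i+1}$ with these two properties:

1. Every $c_{i+1}$ gives an admissible extension.
2. Either $\Delta_{i+1,j+1}$ holds for some $c_{i+1}$, or $\Delta_{i+1,j}$ holds for all $c_{i+1}$ in some open interval.

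Lemma 3.7 and downward induction on $i$ show that these formulas are correct.

Thus $\Delta_{0,j}(\theta)$ expresses $\dim W_\theta\ge j$, and it has no parameters. Apply H3. On constants, derivatives vanish, and $\preccurlyeq,\Lambda,\Omega$ reduce to sign conditions. So $\Delta_{0,j}$ is equivalent to a Boolean combination of polynomial inequalities over $\mathbb Q$. The algorithm finds one by enumeration, testing each candidate with H1. ∎

The same proof applies to any property of trajectories which is unchanged by time shifts and is expressed by a formula without parameters. Examples are convergence of the cost to its infimum, and convergence at an exponential rate.

## 4 Application — A Degenerate Saddle

The two conditions of [5] do not determine whether the flow succeeds almost surely. Neither does any criterion which is invariant under linear changes of parameter. Consider

$$J_\kappa(a)=a_1\rho+\rho^2,\qquad \rho=a_1^2+\kappa a_2^2,\qquad\kappa>0.$$

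These costs differ only by a rescaling of $a_2$. Each is coercive and has two critical points, the global minimum $(-\frac34,0)$ and the origin. The origin is not a local minimum.

For $\kappa=1$, polar coordinates give

$$\dot r=-3r^2\cos\vartheta-4r^3,\qquad\dot\vartheta=r\sin\vartheta.$$

A nonconstant trajectory tending to the origin has $|\dot r|=O(r^2)$, so $\int r\,dt=\infty$. Unless $\vartheta\equiv0$, it follows that $\cos\vartheta\to-1$. But then $r$ eventually increases, which is impossible. So $B_1$ is a half line.

For $\kappa=2$, put $z=a_2/a_1$. When $a_1>0$ and $z\ne0$,

$$\dot z/z=\rho/a_1-2(a_1+2\rho)\le a_1(2z^2-1).$$

The sector $|a_2|<a_1/2$ is therefore forward invariant, and all of it is attracted to the origin. So $\dim B_2=2$.

## 5 Nonuniformly Distributed Examples

Let $f(a,x)$ be a polynomial parametrization and $X$ a compact semialgebraic sample space, both described with rational coefficients. For a true parameter $a^*$ and a distribution $P$ on $X$, consider the squared error

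$$J(a)=\int_X\big(f(a,x)-f(a^*,x)\big)^2\,dP(x).\tag{5.1}$$

**Corollary 5.1** *For the cost (5.1), each property in Corollary 3.2 is equivalent to a computable semialgebraic condition on $a^*$ and the moments of $P$ of order at most $2\deg_xf$. It is decidable whether the property holds for all $a^*$ and all $P$.*

**Proof:** The cost is a polynomial in $a$, $a^*$ and these moments. The possible moment vectors form the convex hull of a compact semialgebraic set. By Carathéodory's theorem this hull is semialgebraic, with a computable description. So Theorem 3.1 applies. ∎

Section 7 of [5] asks whether an attractor at infinity can be absent for uniformly distributed examples and present for another distribution. For the squared error this happens even for a half line with an adjustable gain. Take

$$f(a,x)=a_1(1+a_2x),\qquad X=[0,1],\qquad a^*=(1,-\tfrac32).$$

Suppose that $P$ is not a point mass, and let $m_1,m_2$ be its first two moments. With $\kappa=m_1/m_2$ and $\sigma=1-m_1^2/m_2>0$,

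$$J(a)=m_2\big(a_1(a_2+\kappa)-\kappa+\tfrac32\big)^2+\sigma(a_1-1)^2.$$

The uniform distribution has $\kappa=\frac32$. In that case $|a_2+\kappa|$ does not increase along the flow, $a_1$ is bounded, and $a^*$ is the only critical point. So every trajectory converges to $a^*$.

If $\kappa\neq\frac32$, then $J$ has the constant value $J_0=\sigma+m_2(\kappa-\frac32)^2$ on the line $a_1=0$. The open set $\{a_1<0,\ J<J_0\}$ is nonempty and forward invariant. A bounded trajectory in it would accumulate at a critical point with $a_1<0$, and there is none. So all of its trajectories are unbounded.

Theorem 3.1 also covers the cost of [5] for a polynomial parametrization and a finite training set, provided the arctangent is replaced by the algebraic sigmoid $f/\sqrt{\varepsilon^2+f^2}$. The cost is then an average of terms $\sqrt{\varepsilon^2+f(a,x_k)^2}-y_kf(a,x_k)$ with $|y_k|\le1$.

## 6 Conclusions

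For $C^2$ semialgebraic costs which are bounded below, we have shown that both the absence of an attractor at infinity and almost sure convergence to a global minimum can be decided. Failure with positive probability always involves an open set of initial estimates.

We have no bound on the running time of the algorithm. It does not compute the probability of failure, or the fate of a given initial estimate. The results concern continuous time, and they do not cover nonsmooth costs or the arctangent and exponential functions used in [5].

## Appendix—Proof of Theorem 3.5

We expand $y$ in its fastest scale, place finitely many of the coefficients in a family by induction, and correct the truncated expansion by a contraction. Factoring the linearized equation and applying a contraction is the method used for single solutions in [10, 4]. The additional work here is to obtain smooth dependence on parameters while making only countably many choices.

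### A.1 Scales

Identify $K$ with a field of transseries, by H2. Enlarge $k$ to a countable differential subfield of $K$ which contains

- all the $\ell_l$;
- every truncation of an element of $k$ which lies in $K$;
- $g^\alpha$, whenever $0<g\in k$ and $\alpha\in k\cap\mathbb R$.

This is possible because a series has only countably many truncations. Powers always mean powers of germs, which agree with formal powers up to constant factors. Fix one representative function for each germ in $k$.

By [9, section 4.4], $t$, $y$ and the coefficients of $\Sigma$ can be expanded in a *transbasis* $\mathfrak b_1,\dots,\mathfrak b_q$. These are infinite monomials such that $\mathfrak b_1=\ell_l$ for some $l$, each $\mathfrak b_j$ exceeds all powers of $\mathfrak b_{j-1}$, and $\log\mathfrak b_j\in\mathbb F_{j-1}$ for $j\ge2$. Here $\mathbb F_j$ is the field of Hahn series in real powers of $\mathfrak b_1,\dots,\mathfrak b_j$, and $\mathbb F_0=\mathbb R$.

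From now on the time variable is $s=\log\mathfrak b_1$. A prime, or $\delta$, denotes $d/ds$, and $g^\dagger=g'/g$. Each $\mathbb F_j$ is closed under $\delta$. Put $K_j=K\cap\mathbb F_j$ and $k_j=k\cap\mathbb F_j$. Since $dt/ds\in k_q$, we can rewrite $\Sigma$ in terms of $\delta$. Every infinitesimal element of $K_q$ is $O(e^{-\rho s})$ for some rational $\rho>0$.

Regard an element of $\mathbb F_j$ as a series in $\mathfrak b_j$ over $\mathbb F_{j-1}$. Differentiation acts term by term and preserves exponents. On series with no positive exponent, taking the term of exponent zero is a differential homomorphism, so it preserves differential algebraicity. If $h$ is the leading term of $g\in K_j$, then $h^\dagger$ is the term of exponent zero in $g^\dagger$, and so $h\in K_j$. As $g$ is grid-based, only finitely many of its exponents exceed any given number. Subtracting $h$ and repeating shows that all terms of $g$ lie in $K_j$.

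Discard the indices with $K_j=K_{j-1}$, and renumber. For each remaining $j$, choose a positive $b_j\in K_j$ consisting of one term with positive exponent. Choose it in $k_j$ if $k_j\ne k_{j-1}$, and take $b_1=e^s$ and $b_0=1$. The terms of $g\in K_j$ then have the form $c\,b_j^\alpha$, with $c\in K_{j-1}$ and $\alpha\in\mathbb R$. The largest $\alpha$ is the *degree* of $g$.

If $g$ and $b_j$ lie in $k$, then so does each term $h$ of $g$. So does its exponent, which is the constant term of $h^\dagger/b_j^\dagger$, and hence so does its coefficient.

**Lemma A.1** *For $j\ge1$, every monic linear differential operator over $K_j[\mathrm i]$ is a product of factors $\delta-\varphi$ with $\varphi\in K_j[\mathrm i]$.*

**Proof:** It is enough to find one right factor. Let $\mathbb F$ be the union of the Hahn fields obtained by adding finitely many of $s,\log s,\log\log s,\dots$ to the monomials of $\mathbb F_j$. It is real closed, closed under integration, and a directed union of spherically complete grounded $H$-fields. Hence every linear differential operator over $\mathbb F[\mathrm i]$ splits over $\mathbb F[\mathrm i]$ [2, 11.7.15, 15.0.1, 14.5.8].

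For $c\in\mathbb R$, substitute $s+c$ for $s$ in the added monomials and leave $\mathbb F_j$ fixed. This gives a group of differential automorphisms $\sigma_c$ of $\mathbb F[\mathrm i]$, with fixed field $\mathbb F_j[\mathrm i]$.

The elements $\varphi$ which give right factors fall into finitely many classes modulo logarithmic derivatives, since different classes give nonisomorphic composition factors. The group $\mathbb R$ is divisible, so it preserves each class. A class has the form $\{\varphi_0+h^\dagger:0\neq h\in\mathcal V\}$, where $\mathcal V$ is a complex vector space of finite dimension.

Write $\sigma_c\varphi_0=\varphi_0+g_c^\dagger$. The linear maps $h\mapsto g_c\sigma_ch$ of $\mathcal V$ commute up to scalars. These scalars are multiplicative in $c$, and taking determinants shows that they are roots of unity of order dividing $\dim\mathcal V$. By divisibility they equal $1$. A common eigenvector gives a $\varphi$ fixed by every $\sigma_c$, so $\varphi\in\mathbb F_j[\mathrm i]$. It satisfies the Riccati equation of the operator, so it is differentially algebraic, as is its conjugate. Thus $\varphi\in K_j[\mathrm i]$. ∎

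### A.2 The induction

We prove the following statement by induction on $j$. The case $j=q$, with $b_q$ added to $y$ as a first component, gives Theorem 3.5.

$(P_j)$ *Let $y\in K_j^n$ have $y_1=b_j$, and let $\Sigma$ have coefficients in $k_j$. Then $(y,\Sigma)$ is represented by a family $Y$ with $Y_1\ge1$, taken from a countable list depending only on $k$. For $P\in\Sigma$ with $P(y)\ne0$, the function $1/P(Y)$ and each derivative of $P(Y)$ are bounded by a constant times a power of $Y_1$.*

"Each derivative" includes order zero and refers to both $s$ and $v$. Constants and powers may depend on the derivative, but all bounds are uniform in $v$. We may always increase the starting time $s_0$ to a larger integer. We may also shrink $V$ to a relatively compact rational box containing the parameter of $y$. These are countable choices.

For $j=0$ the components of $y$ are constants. The constant vectors with $y_1=1$ and prescribed signs on $\Sigma$ form a semialgebraic set, which is a countable union of smooth images of closed boxes. There are countably many such sets, so $(P_0)$ holds.

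Now assume $(P_{j-1})$. Write $b=b_j$ and $\lambda=b^\dagger$. Then $\lambda\in K_{j-1}$ and $\lambda\ge1$.

**Step 1. Finite sums.** Let $g$ be a tuple of finite sums $\sum c\,b^\alpha$. Let $y^-$ list $b_{j-1}$, $\lambda$, and all the $c$ and $\alpha$. For a family with member $y^-$, denote the corresponding components by tildes. Put

$$\beta=b\ \text{ if }b\in k,\qquad \beta=\exp\Big(v'+\int_{s_0}^s\tilde\lambda\Big)\ \text{ otherwise}.$$

Here $v'$ is a new parameter, whose bounded range includes the value which gives the germ $b$. Put $\tilde g=\sum\tilde c\,\beta^{\tilde\alpha}$.

Suppose that $\eta>0$ and finitely many differential polynomials $Q$ over $k_j$ are given. We claim that the family can be chosen so that $\beta^\dagger=\tilde\lambda\ge1$ and the functions $\tilde Q=Q(\tilde g,\tilde\lambda)$ have the following properties.

(a) If $Q(g,\lambda)\neq0$ has degree $d$, then $\tilde Q$ has the same sign and $\beta^{d-\eta}\le|\tilde Q|\le\beta^{d+\eta}$. Each derivative of $\tilde Q$ is $O(\beta^\epsilon|\tilde Q|)$ for every $\epsilon>0$.

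(b) If $Q(g,\lambda)=0$, each derivative of $\tilde Q$ is $O(\beta^{-1/\eta})$.

To see this, split each coefficient of $Q$ into finitely many terms and a remainder of very negative degree. Remainders occur only when $b\in k$, in which case $\beta=b$. By the rule $(cb^\alpha)'=(c'+\alpha\lambda c)b^\alpha$, the part of $Q(g,\lambda)$ without remainders is a finite sum $\sum E_\nu b^{e_\nu}$. Each $E_\nu$ is a differential polynomial in $y^-$ over $k_{j-1}$, and each $e_\nu$ is an affine function of the $\alpha$ over $k_0$.

Apply $(P_{j-1})$ so as to preserve the signs of

- the components of $y^-$, the derivatives $\alpha'$, and $\lambda-1$;
- the differences $e_\nu-e_\mu$, and the sum of the $E_\nu$ over each group of equal exponents;
- the differences between each $\alpha$ or $e_\nu$ and two rationals which enclose it closely;
- if $j\ge2$, the germ $e^{-\rho s}\lambda b_{j-1}-b_{j-1}'$, which is positive for small rational $\rho>0$.

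If $b\in k$, impose also the equation $\tilde\lambda=\lambda$. The same expansion then holds for $\tilde Q$, with the same cancellations.

Integrating the last sign condition gives $\tilde b_{j-1}=O(\beta^\epsilon)$ for every $\epsilon>0$. For $j=1$ this is immediate. So each derivative of a nonzero grouped coefficient is $O(\beta^\epsilon)$, and so is its reciprocal. Each derivative of $\tilde\alpha\log\beta$ is also $O(\beta^\epsilon)$, since $\beta$ is increasing and $s=O(\log\beta)$.

The enclosures keep distinct exponents uniformly apart. Hence the leading group dominates for large $s$. The remainders are negligible, together with their derivatives, if their degrees were chosen low enough. This proves (a) and (b).

**Step 2. Reduction to one equation.** The field $k_j$ contains a nonconstant. By the primitive element theorem [12, chapter II], $y$ generates the same differential field over $k_j$ as a single germ $z\in K_j$. Let $F$ be an irreducible differential polynomial over $k_j$, of least order $r$, with $F(z)=0$. Put $S=\partial F/\partial z^{(r)}$, so that $S(z)\ne0$.

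Choose a multiple $B$ of $S$, of order at most $r$ and with $B(z)\neq0$, such that the components of $y$ lie in

$$k_j[z,z',\dots,z^{(r)},1/B(z)].$$

This is a differential ring, and all polynomial relations between $z,\dots,z^{(r)}$ are multiples of $F$. So any family $Z$ with $F(Z)=0$ and $B(Z)$ nowhere zero gives, by substitution, a family $Y$. For large $s_0$, it satisfies $P(Y)=0$ whenever $P\in\Sigma$ and $P(y)=0$.

Write $y_1$ and each nonzero $P(y)$, for $P\in\Sigma$, as $Q(z)/B(z)^e$, with $Q$ of order at most $r$. Let $\mathcal Q$ consist of these numerators, together with $B$ and $S$. It suffices to find a family $Z$ with member $z$ such that

1. $F(Z)=0$;
2. each derivative of $Z$, and of each coefficient in $\mathcal Q$, is bounded by a power of $\beta$;
3. for $Q\in\mathcal Q$, $Q(Z)$ has the sign of $Q(z)$, and $|Q(Z)|$ lies between $\beta^{\deg Q(z)-2\eta}$ and $\beta^{\deg Q(z)+2\eta}$.

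Indeed, if $\eta$ is small then $Y_1\ge\beta^{1/2}\ge1$, and the bounds in $(P_j)$ follow.

**Step 3. The linear part.** By Lemma A.1, the linearization of $F$ at $z$ is

$$S(z)(\delta-\varphi_1)\cdots(\delta-\varphi_r),\qquad\varphi_i\in K_j[\mathrm i].$$

Let $N$ be a large integer, and let $C$ denote constants independent of $N$. Let $z_0$ and $\varphi_i^0$ consist of the terms of $z$ and $\varphi_i$ of degree greater than $-2N$. Put

$$\psi_i=\varphi_i^0+N\lambda,\qquad L=(\delta-\psi_1)\cdots(\delta-\psi_r).$$

Differentiation does not raise degrees. So $\deg F(z_0)\le C-2N$, and for $Q\in\mathcal Q$ the germ $Q(z_0)$ has the sign and degree of $Q(z)$. Taylor's formula gives

$$F(z_0+b^{-N}u)=b^{-N}S(z_0)\,\big(Tu-R(u)\big).\tag{A.1}$$

Here $T$ is a real linear differential operator, and $R$ is a real polynomial in $u,\dots,u^{(r)}$ with no linear terms. The coefficients of $R$ and of $L-T$ have degree at most $C-N$. Their real and imaginary parts have the form $b^nQ(g,\lambda)/S(z_0)$, where $n\le N$ is an integer and $g=(z_0,\operatorname{Re}\varphi^0,\operatorname{Im}\varphi^0)$.

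Each ratio $\operatorname{Re}\varphi_i/\lambda$ has a limit in $[-\infty,\infty]$. So for large $N$ each $\psi=\psi_i$ is of one of two types, for some integer $M$ and rational $\rho>0$.

*Unstable:* $\operatorname{Re}\psi>2\lambda$, and either $|\psi|^2<M$ or $(|\psi|^2)'>0$.

*Stable:* $\operatorname{Re}\psi<-e^{\rho s}\lambda$, and $(|\psi|^2)'<M\lambda|\psi|^2$.

The last inequality holds because $|\psi|$ is bounded by a power of $b$.

Apply Step 1, with $\eta\le1/(2N)$ and as small as Step 2 requires, to the finitely many differential polynomials which have occurred. Include the inequalities just listed, $z_0$, the real and imaginary parts of the $\psi_i$, and the coefficients in $\mathcal Q$.

From here on $z_0,\lambda,\psi_i,L,T,R$ denote the resulting functions of $(s,v)$. Identity (A.1) holds with $\beta$ in place of $b$, and the two types persist. Each derivative of a coefficient of $R$ or $L-T$ is $O(\beta^{C-N})$. Each derivative of $\psi_i$ is $O(\beta^\epsilon|\psi_i|)$.

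**Step 4. The contraction.** Given a bounded continuous complex function $h$ on $[s_0,\infty)$, define $w_0=h$ and

$$w_i'-\psi_iw_i=w_{i-1},\qquad i=1,\dots,r.\tag{A.2}$$

For unstable $\psi_i$ take the unique bounded solution. For stable $\psi_i$ prescribe $w_i(s_0)=c_i$. The real and imaginary parts of $c_i$ lie in $(-1,1)$, and are added to the parameters $v$. Since $|\operatorname{Re}\psi_i|\ge1$, the map $h\mapsto w_i$ has Lipschitz constant at most $1$ in the supremum norm. If $|h|\le1$, then $|w_i|\le1+2r$.

Put $w=w_r$, so that $Lw=h$, and consider the equation

$$h=\Phi:=R(\operatorname{Re}w)+(L-T)w.\tag{A.3}$$

By (A.2), the functions $w,\dots,w^{(r)}$ are linear combinations of $w_0,\dots,w_r$, with coefficients whose derivatives are all $O(\beta^C)$. So $\Phi$ is a polynomial in the real and imaginary parts of the $w_i$. Each derivative of each of its coefficients is $O(\beta^{C-N})$, which is $O(1/\beta)$ because $N$ is large.

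Take $s_0$ so large that, on $|w_i|\le1+2r$, we have $|\Phi|\le1$, and the Lipschitz constants of $\Phi$ in the $w_i$ sum to at most $\frac12$. For each $v$, (A.3) then has a unique solution with $|h|\le1$. It gives $Tw=R(\operatorname{Re}w)$. Taking real parts and using (A.1), we see that

$$Z=z_0+\beta^{-N}\operatorname{Re}w$$

solves $F(Z)=0$. For $Q\in\mathcal Q$ we have $Q(Z)-Q(z_0)=O(\beta^{C-N})$. So requirements 1 and 3 of Step 2 hold.

It remains to check that $z$ is a member. At the parameter which gives the original germs, put $w_r^*=b^N(z-z_0)$ and $w_{i-1}^*=(\delta-\psi_i)w_i^*$. These germs have degree at most $C-N<0$. So they have modulus less than $1$ on $[s_0,\infty)$, if $s_0$ was chosen large enough. They solve (A.2) and (A.3) with $c_i=w_i^*(s_0)$. By uniqueness, $z$ is a member of $Z$.

**Step 5. Smoothness.** For $0<\epsilon\le1$ put $\|g\|_\epsilon=\sup\beta^{-\epsilon}|g|$. Let $\mathcal S$ be the class of smooth functions for which every derivative has finite norm, for every $\epsilon$. Order the derivatives $\partial^\gamma=\partial_s^p\partial_v^n$ first by $|n|$ and then by $p$.

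Consider one equation $w'-\psi w=g$ from (A.2), with $g\in\mathcal S$. Divide by $\psi$, apply $\partial^\gamma$, and multiply by $\psi$. Then $W=\partial^\gamma w$ satisfies

$$W'-(\psi+p\psi^\dagger)W=\partial^\gamma g+G,\tag{A.4}$$

where $G$ is a finite combination of earlier derivatives of $g$ and $w$, with coefficients that are $O(\beta^\epsilon)$ for every $\epsilon$. The homogeneous equation has the solution $\psi^p\exp\int\psi$.

In the stable case, the kernel for integrating (A.4) from $s_0$ is at most $M_pe^{-(s-\sigma)}$, with $M_0=1$. The value $W(s_0)$ is bounded in terms of earlier derivatives.

In the unstable case, the kernel for integrating from infinity is at most $M_p(\beta(s)/\beta(\sigma))^2$, again with $M_0=1$. Moreover $\beta(s)/\beta(\sigma)\le e^{-(\sigma-s)}$ for $\sigma\ge s$. In both cases

$$\|\partial^\gamma w\|_\epsilon\le M_p\|\partial^\gamma g\|_\epsilon+M',\tag{A.5}$$

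where $M'$ is controlled by the $\|\cdot\|_{\epsilon/2}$ norms of finitely many earlier derivatives.

To justify the differentiation in the unstable case, first multiply $g$ by translates of a fixed cutoff function, so that $g$ and $w$ vanish for large $s$. Induction on $\gamma$ gives bounds independent of the cutoff, so the limit $w$ lies in $\mathcal S$. Nonzero homogeneous solutions of (A.4) grow at least like $\beta^2$, so (A.5) holds for the limit as well.

Now iterate (A.3), starting from $h_0=0$. The iterates $h_\nu$ lie in $\mathcal S$ and converge uniformly. We show by induction on $\gamma$ that $X_\nu=\|\partial^\gamma h_\nu\|_\epsilon$ is bounded in $\nu$, for every $\epsilon$. By (A.5), the corresponding norms of the $w_i$ are then bounded too.

The case $\gamma=0$ is known. Otherwise the chain rule writes $\partial^\gamma h_{\nu+1}$ as $\sum_i(\partial\Phi/\partial w_i)\,\partial^\gamma w_i$, plus terms whose norms are bounded by the induction hypothesis.

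If $p=0$, then (A.5) gives $X_{\nu+1}\le\frac12X_\nu+M''$, with $M''$ independent of $\nu$. If $p\ge1$, the same bound holds for $s$ beyond some $s_1$ independent of $\nu$, because $\partial\Phi/\partial w_i=O(1/\beta)$. On $[s_0,s_1]$, equation (A.2) bounds $\partial^\gamma w_i$ for $i\ge1$ by earlier derivatives, while the term $i=0$ contributes at most $\frac12X_\nu$. So in both cases $X_\nu$ is bounded.

By the Arzelà–Ascoli theorem the limit $w$ lies in $\mathcal S$. Hence $Z$ is smooth and satisfies requirement 2 of Step 2.

Finally, $Y$ is determined by one family from the list for $(P_{j-1})$, finitely many elements of $k$ and differential polynomials over $k$, and finitely many integers and rationals. There are countably many such choices. This proves $(P_j)$, and hence Theorem 3.5. ∎
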